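\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage[colorlinks,linkcolor=black,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}

\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Pa}{\mathcal{P}}
\newcommand{\K}{\mathfrak{K}}
\newcommand{\GF}{\mathcal{GF}}
\newcommand{\AdE}{\mathcal{AE}}
\newcommand{\CE}{\mathcal{CE}}
\newcommand{\PE}{\mathcal{PE}}
\newcommand{\GE}{\mathcal{GE}}
\newcommand{\SE}{\mathcal{SE}}

\begin{document}

\title{On SCC-recursiveness and Full Decomposability\\ in T-norm Based Fuzzy Argumentation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\emph{SCC-recursiveness} allows the extensions of an argumentation framework to be assembled from its strongly connected components.
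Wang and Shen established it for the admissible, complete, grounded and preferred semantics of finite \emph{fuzzy argumentation frameworks} in which degrees are combined by the minimum.
We extend their theorem to every t-norm, and then ask whether the decomposition survives on arbitrary partitions and on infinite frameworks, where the recursive schema is read as an equation.
For every t-norm, it survives in both directions for admissible and complete semantics, and in neither for grounded semantics.
For every continuous t-norm, preferred semantics decomposes along all partitions, provided that each argument has finitely many attackers.
Our main result classifies the continuous t-norms for which this proviso can be dropped.
Preferred semantics is SCC-recursive on all frameworks iff it decomposes along all their partitions, iff the t-norm is \emph{balanced}: either $1/2$ is idempotent, or the negation $x\mapsto 1-x$ is convex in the coordinate given by the additive generator of the Archimedean component containing $1/2$.
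The G\"odel, product and {\L}ukasiewicz t-norms are balanced, whereas $\sqrt{\max\{0,x^2+y^2-1\}}$ is not.
\end{abstract}

\section{Introduction}

Formal argumentation studies which claims can reasonably be upheld when the available reasons conflict.
In Dung's \emph{argumentation frameworks} (AF) \cite{dung}, the conflicts form a directed graph, and a \emph{semantics} selects the sets of arguments, called extensions, that can stand together.
When arguments and attacks hold only to some degree, one may use the \emph{fuzzy argumentation frameworks} (FAF) of Wu et al.\ \cite{wu}, whose extensions are fuzzy sets.

A basic question about a semantics is whether it can be evaluated piece by piece.
\emph{SCC-recursiveness} \cite{scc} asks for this when the pieces are the strongly connected components (SCCs) of the graph.
\emph{Full decomposability} \cite{io} asks for it when the pieces are arbitrary, as happens when the arguments are distributed among agents who attack one another.
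On finite AFs, Dung's grounded and preferred semantics have the first property but not the second \cite{scc,io}.
On infinite AFs, even the recursion along SCCs may be ill-founded \cite{bs}.

Wang and Shen \cite{ws} proved that the admissible, complete, grounded and preferred fuzzy semantics are SCC-recursive.
Their theorem has three restrictions.
The degree of an attacker and that of its attack are combined by the minimum, although other t-norms are natural candidates \cite{label}.
The pieces must be SCCs, so a strongly connected framework is not decomposed at all.
Finally, the framework must be finite.

In this paper we examine all three restrictions and obtain the following results.
\begin{itemize}
\item The theorem of \cite{ws} holds for every t-norm. For admissible and complete semantics it also holds for all partitions of all frameworks. For grounded semantics, neither of the last two restrictions can be removed.
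\item For every continuous t-norm, preferred semantics is fully decomposable on finite frameworks, and more generally on frameworks in which each argument has finitely many attackers. Moreover, only one of the two components that \cite{ws} passes between the pieces is needed.
\item For a continuous t-norm, preferred semantics is SCC-recursive on the class of \emph{all} frameworks if and only if the t-norm satisfies an explicit convexity condition (Definition~\ref{def:balanced}). If the condition holds, the semantics is fully decomposable on this class. If it fails, no choice of base function satisfies the recursive equation.
\end{itemize}
The first item follows quickly once the semantics are expressed through one operator, and the second uses a classical fixed point theorem.
The third is the main contribution.
It shows that the property depends on the t-norm, and that it can be lost at a sharp threshold inside a standard parametric family.

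Section~\ref{sec:pre} fixes notation, and Section~\ref{sec:scc} defines the two decomposition properties.
Section~\ref{sec:char} contains the proofs and ends with the main theorem (Theorem~\ref{thm:main}).
Examples follow in Section~\ref{sec:ex}, and Section~\ref{sec:disc} relates the results to earlier work.

\section{Preliminaries}\label{sec:pre}

\subsection{Fuzzy Sets and T-norms}

A \emph{fuzzy set} \cite{zadeh} is a function from a universe to $[0,1]$.
Inclusion $\subseteq$, union $\cup$ and intersection $\cap$ are the pointwise order, maximum and minimum.
A number also denotes the corresponding constant fuzzy set, and $\varnothing$ denotes the constant $0$.
We write $E|_S$ for the restriction of $E$ to a subset $S$ of the universe.
The supremum of the empty set is $0$.

A \emph{t-norm} is an associative, commutative and nondecreasing operation $*$ on $[0,1]$ with unit $1$.
It satisfies $x*y\le\min\{x,y\}$.
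A number $e$ is \emph{idempotent} if $e*e=e$.
We use two standard facts about a \emph{continuous} t-norm \cite{kmp}.
\begin{enumerate}[(T1)]
\item If $e$ is idempotent and $x\le e\le y$, then $x*y=x$. In particular, $z*e=\min\{z,e\}$ for all $z$.
\item If $1/2$ is not idempotent, there are a largest idempotent $\alpha<1/2$ and a smallest idempotent $\beta>1/2$. There is a continuous, strictly decreasing $\varphi:[\alpha,\beta]\to[0,\infty]$ with $\varphi(\beta)=0$, unique up to a positive factor, such that
\[
x*y=\varphi^{-1}\big(\min\{\varphi(x)+\varphi(y),\varphi(\alpha)\}\big)\qquad(x,y\in[\alpha,\beta]).
\]
\end{enumerate}
The interval $[\alpha,\beta]$ is the \emph{Archimedean component} containing $1/2$, and $\varphi$ is its \emph{additive generator}.
In the situation of (T2), put $\gamma=\max\{\alpha,1-\beta\}$.
Then $(\gamma,1-\gamma)$ consists of those $x$ for which both $x$ and $1-x$ lie in $(\alpha,\beta)$.

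\begin{defn}\label{def:balanced}
A continuous t-norm is \emph{balanced} if either $1/2$ is idempotent, or the function
\[
h(t)=\varphi\big(1-\varphi^{-1}(t)\big)
\]
is convex on the open interval $J=\big(\varphi(1-\gamma),\varphi(\gamma)\big)$.
\end{defn}

The function $h$ is a continuous, strictly decreasing involution of $J$.
Its convexity does not depend on the choice of $\varphi$.

\subsection{Fuzzy Argumentation Frameworks}

From now on a t-norm $*$ is fixed. It is assumed continuous only where we say so.

\begin{defn}
A \emph{fuzzy argumentation framework} (FAF) over a nonempty set $Args$ is a pair $\F=\langle\A,\R\rangle$ of fuzzy sets over $Args$ and $Args\times Args$, respectively.
We say that $B$ \emph{attacks} $A$, and write $B\xrightarrow{r}A$, if $\R(B,A)=r>0$.
The FAF is \emph{finite} if $Args$ is finite, and \emph{finitary} if each argument has finitely many attackers.
\end{defn}

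\begin{defn}
The \emph{weakening function} of $\F$ sends $E\subseteq\A$ to the fuzzy set
\[
N_\F(E)(A)=\min\Big\{\A(A),\;1-\sup_{B\in Args}E(B)*\R(B,A)\Big\}.
\]
We omit the subscript when $\F$ is clear.
\end{defn}

The function $N$ reverses inclusion, so $N^2=N\circ N$ preserves it.
For finite FAFs and $*=\min$, these two functions express the notions of \cite{wu,ws}.
There, an attack of $(B,b)$ on $(A,a)$ is \emph{tolerable} if $b*\R(B,A)+a\le1$.
So $E$ is \emph{conflict-free} exactly when $E\subseteq N(E)$.
Moreover, $N(E)(B)$ is the lowest degree to which $E$ weakens $(B,\A(B))$.
Hence $E$ \emph{weakening defends} $(A,a)$, where $a\le\A(A)$, exactly when $N(E)(B)*\R(B,A)+a\le1$ for all $B$.
In other words, the characteristic function is $N^2$.
We use the same expressions for all t-norms and all FAFs.

\begin{defn}\label{def:sem}
A fuzzy set $E\subseteq\A$ is \emph{admissible} if $E\subseteq N(E)\cap N^2(E)$.
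It is \emph{complete} if it is admissible and $E=N^2(E)$, and \emph{preferred} if it is a maximal admissible set.
It is \emph{grounded} if it is the least fixed point of $N^2$, and \emph{stable} if $E=N(E)$.
The set of extensions of $\F$ under a semantics $\sigma$ is denoted by $\mathcal{E}_\sigma(\F)$.
As in \cite{dung}, $\F$ is \emph{coherent} if all its preferred extensions are stable.
\end{defn}

\section{SCC-recursiveness and Full Decomposability}\label{sec:scc}

\subsection{Graph Notations}

Two arguments lie in the same \emph{strongly connected component} if each can be reached from the other by a finite, possibly empty, sequence of attacks.
The SCCs form a partition of $Args$, denoted by $SCCS_\F$.

\begin{defn}
Let $\Pa$ be a partition of $Args$ into nonempty \emph{blocks}.
A block $S'$ is a \emph{parent} of a block $S\ne S'$ if some member of $S'$ attacks some member of $S$.
The \emph{ancestor} relation is the transitive closure of the parent relation.
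The partition is \emph{well-founded} if there is no infinite sequence $S_0,S_1,\dots$ in which each $S_{i+1}$ is a parent of $S_i$.
\end{defn}

In a well-founded partition no block is its own ancestor, and every nonempty set of blocks has a member with no ancestor in that set.
If $\F$ is finite, then $SCCS_\F$ is well-founded.

\subsection{Basic Theory}

The influence of the rest of the framework on a block is recorded in two fuzzy sets.
They are those of \cite{ws}, applied here to any set of arguments.

\begin{defn}
Let $S\subseteq Args$ be nonempty and $E\subseteq\A$.
The \emph{restricted component} and the \emph{defended component} are the following fuzzy sets over $S$:
\begin{align*}
R_\F(S,E)(A)&=\min\Big\{\A(A),\;1-\sup_{B\notin S}E(B)*\R(B,A)\Big\},\\
D_\F(S,E)(A)&=\min\Big\{R_\F(S,E)(A),\;1-\sup_{B\notin S}N(E)(B)*\R(B,A)\Big\}.
\end{align*}
Write $R=R_\F(S,E)$.
The \emph{restricted framework} $\F_{S,E}$, denoted by $\F\!\downarrow_R$ in \cite{ws}, is the FAF over $S$ with argument degrees $R$.
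It keeps an attack $B\xrightarrow{r}A$ inside $S$ if $R(B)*r+R(A)>1$, and deletes it otherwise.
\end{defn}

Throughout, $\K$ is one of three classes: the finite FAFs, the finitary FAFs, or all FAFs.
Each is closed under passing to restricted frameworks.
A \emph{generic function} $\GF$ assigns a set of fuzzy subsets of $C$ to each $\F\in\K$ and $C\subseteq\A$.

\begin{defn}\label{def:rec}
A generic function \emph{splits along} a partition $\Pa$ of $\F$ if, for all $C,E\subseteq\A$,
\begin{equation}\label{eq:split}
E\in\GF(\F,C)\iff\forall S\in\Pa:\ E|_S\in\GF\big(\F_{S,E},\,D_\F(S,E)\cap C|_S\big).
\end{equation}
It \emph{represents} a semantics $\sigma$ if $\mathcal{E}_\sigma(\F)=\GF(\F,\A)$ for all $\F\in\K$. We say that $\sigma$ is
\begin{itemize}
\item \emph{SCC-recursive on $\K$} if it is represented by a generic function that splits along $SCCS_\F$ for every $\F\in\K$ with more than one SCC;
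\item \emph{fully decomposable on $\K$} if it is represented by a generic function that splits along every partition of every $\F\in\K$.
\end{itemize}
The restriction of $\GF$ to frameworks with one SCC is its \emph{base function}.
\end{defn}

Full decomposability is a fuzzy analogue of the notion in \cite{io}, and it implies SCC-recursiveness.
On finite FAFs, the base function and \eqref{eq:split} determine $\GF$ by induction on $|Args|$, so we recover the definition in \cite{ws}.

On infinite FAFs, the unfolding of \eqref{eq:split} along SCCs need not terminate (see \cite{bs}), which is why we treat \eqref{eq:split} as an equation.
Our conclusions do not exploit this.
Whenever we refute SCC-recursiveness, we use only the first step of the unfolding.
Whenever we prove it on a class containing infinite FAFs, we prove full decomposability, and the partition into singletons then reaches the base function in one step.

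\section{Characterization of Semantics by Decomposition}\label{sec:char}

\subsection{Generalized Fuzzy Extension Semantics}

Following \cite{scc,ws}, we relativize the semantics to a fuzzy set $C\subseteq\A$.

\begin{defn}
Five generic functions are defined as follows.
\begin{itemize}
\setlength{\itemsep}{0pt}
\item $\AdE(\F,C)$ consists of all $E$ with $E\subseteq C\cap N(E)\cap N^2(E)$.
\item $\CE(\F,C)$ consists of all $E\in\AdE(\F,C)$ with $E=C\cap N^2(E)$.
\item $\PE(\F,C)$ consists of the maximal elements of $\AdE(\F,C)$.
\item $\GE(\F,C)$ consists of the least fixed point of $X\mapsto C\cap N^2(X)$.
\item $\SE(\F,C)$ consists of all $E\subseteq C$ with $E=N(E)$.
\end{itemize}
We omit $C$ when $C=\A$, in which case we obtain the semantics of Definition~\ref{def:sem}.
\end{defn}

The usual relations among the semantics need neither finiteness nor continuity.

\begin{prop}\label{prop:basic}
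For every FAF $\F$ and every $C\subseteq\A$:
\begin{enumerate}[(i)]
\setlength{\itemsep}{0pt}
\item $\PE(\F,C)$ is nonempty and contained in $\CE(\F,C)$;
\item the element of $\GE(\F,C)$ exists and is the least element of $\CE(\F,C)$;
\item $\SE(\F,C)\subseteq\PE(\F,C)$.
\end{enumerate}
\end{prop}

\begin{proof}
(i) We have $\varnothing\in\AdE(\F,C)$.
Let $E$ be the pointwise supremum of a nonempty chain $(E_i)$ in $\AdE(\F,C)$.
Then $E\subseteq C$ and $E_i\subseteq N^2(E_i)\subseteq N^2(E)$.
If $E_k$ is the larger of $E_i$ and $E_j$, then $E_i\subseteq E_k\subseteq N(E_k)\subseteq N(E_j)$.
Thus $E\subseteq N(E_j)$, and so $E_j\subseteq N^2(E_j)\subseteq N(E)$ for every $j$.
Hence $E\in\AdE(\F,C)$, and Zorn's lemma gives a maximal element.

Now let $E$ be maximal and put $E'=C\cap N^2(E)\supseteq E$.
Then $E'\subseteq N^2(E)\subseteq N^2(E')$ and $E'\subseteq N^2(E)\subseteq N^3(E)\subseteq N(E')$.
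So $E'\in\AdE(\F,C)$, and $E'=E$.

(ii) By the Knaster--Tarski theorem, the least fixed point $G$ exists and is contained in every $X$ with $C\cap N^2(X)\subseteq X$.
From $G\subseteq N^2(G)$ we get $N^3(G)\subseteq N(G)$, so $X=N(G)$ qualifies.
Hence $G\subseteq N(G)$ and $G\in\CE(\F,C)$.
Every element of $\CE(\F,C)$ is a fixed point, and therefore contains $G$.

(iii) A stable $E$ is admissible.
If $E'\supseteq E$ is admissible, then $E'\subseteq N(E')\subseteq N(E)=E$.
\end{proof}

\subsection{Admissible, Complete and Stable Semantics}

These three semantics decompose without any restriction.
The proof rests on a lemma that compares the local and global weakening functions.

\begin{lem}\label{lem:local}
Let $S\subseteq Args$ be nonempty and $C,E\subseteq\A$.
Write $R=R_\F(S,E)$, $D=D_\F(S,E)$ and $\G=\F_{S,E}$.
\begin{enumerate}[(i)]
\item We have $N(E)|_S\subseteq R$. If $E|_S\subseteq R$, then
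\[
N_\G(E|_S)=N(E)|_S\qquad\text{and}\qquad D\cap N_\G^2(E|_S)=R\cap N^2(E)|_S.
\]
\item $E|_S\in\AdE(\G,D\cap C|_S)$ if and only if the inclusion $E\subseteq C\cap N(E)\cap N^2(E)$ holds on $S$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) The first claim is immediate from the definitions.
Let $X\subseteq R$.
If an attack $B\xrightarrow{r}A$ inside $S$ is deleted, then $1-X(B)*r\ge1-R(B)*r\ge R(A)$.
So the deletions have no effect on $N_\G$, and
\[
N_\G(X)(A)=\min\Big\{R(A),\;1-\sup_{B\in S}X(B)*\R(B,A)\Big\}\qquad(A\in S).
\]
Taking $X=E|_S$ gives the first identity.
Taking $X=N(E)|_S$ and intersecting with $D$ gives the second.

(ii) Each side implies $E|_S\subseteq R$. Given this inclusion, the two sides are equivalent by (i).
\end{proof}

\begin{thm}\label{thm:adm}
The functions $\AdE$, $\CE$ and $\SE$ split along every partition of every FAF.
\end{thm}

\begin{proof}
For $\AdE$, apply Lemma~\ref{lem:local}(ii) to each block.

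For $\CE$, both sides of \eqref{eq:split} now imply $E\in\AdE(\F,C)$, so assume this.
Then $N^2(E)\subseteq N(E)$, and hence $N^2(E)|_S\subseteq R$ in the notation of the lemma.
By Lemma~\ref{lem:local}(i), the local condition $E|_S=D\cap C|_S\cap N_\G^2(E|_S)$ says exactly that $E=C\cap N^2(E)$ holds on $S$.

For $\SE$, suppose $E=N(E)\subseteq C$.
Then $D=R$ on each block, and Lemma~\ref{lem:local}(i) gives $E|_S=N_\G(E|_S)\subseteq D\cap C|_S$.
Conversely, by the same lemma, the local condition gives $E|_S=N(E)|_S\subseteq C|_S$ on each block.
\end{proof}

\subsection{Grounded Semantics}

We first describe a construction that yields the negative results for both grounded and preferred semantics.
Let $E$ be conflict-free in $\F$, let $B_0\in Args$, and put
\[
l=E(B_0),\qquad u=N(E)(B_0),
\]
so that $l\le u$.
Form $\F^+$ by adding new arguments $B_1,B_2$ of degree $1$ and attacks $B_0\xrightarrow{1}B_1\xrightarrow{1}B_2$.
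Extend $E$ to $E^+$ by $E^+(B_1)=1-u$ and $E^+(B_2)=l$.
Consider also the two FAFs
\[
\mathcal{H}_2:\ A_0\leftrightarrows A_1,\qquad\qquad\mathcal{H}_\infty:\ \cdots\to A_2\to A_1\to A_0,
\]
in which all arguments and displayed attacks have degree $1$.
In either of them, let $E_{l,u}(A_i)$ be $l$ for even $i$ and $1-u$ for odd $i$.

\begin{lem}\label{lem:copy}
Let $\sigma$ be grounded or preferred semantics, let $\F\in\K$, and suppose $E^+\in\mathcal{E}_\sigma(\F^+)$.
\begin{enumerate}[(i)]
\item If $\sigma$ is fully decomposable on $\K$, then $E_{l,u}\in\mathcal{E}_\sigma(\mathcal{H}_2)$.
\item If $\sigma$ is SCC-recursive on $\K$ and $\K$ contains the finitary FAFs, then $E_{l,u}\in\mathcal{E}_\sigma(\mathcal{H}_\infty)$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\GF$ witness the hypothesis.
Consider a block consisting of one argument that does not attack itself.
Its local condition in \eqref{eq:split} depends only on the name of the argument and on three numbers: the restricted component, the defended component, and the degree in the extension.

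We have $\F^+\in\K$, and $\{B_1\}$, $\{B_2\}$ are SCCs of $\F^+$.
For $E^+$, their triples are
\[
(1-l,\,1-u,\,1-u)\qquad\text{and}\qquad(u,\,l,\,l).
\]
By \eqref{eq:split}, both triples satisfy the local condition.
They do so under every name, since we may rename the arguments of $\F^+$.

In $\mathcal{H}_2$ and $\mathcal{H}_\infty$, the value $N(E_{l,u})(A_i)$ is $u$ for even $i$ and $1-l$ for odd $i$.
So the block $\{A_i\}$ has the first triple for odd $i$ and the second for even $i$.
Now apply \eqref{eq:split} to the partition into singletons, which in $\mathcal{H}_\infty$ is the partition into SCCs.
\end{proof}

For the positive results we use the following observation.
If $\Pa$ is well-founded and $S\in\Pa$, then $R_\F(S,E)$, $D_\F(S,E)$ and $\F_{S,E}$ depend only on the values of $E$ on the ancestors of $S$.
Indeed, they involve $E$ only on the parents of $S$ and on the parents of those blocks.

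\begin{thm}\label{thm:gr}
The function $\GE$ splits along every well-founded partition of every FAF.
However, grounded semantics is neither fully decomposable on finite FAFs nor SCC-recursive on finitary FAFs.
\end{thm}

\begin{proof}
Let $\Pa$ be well-founded.
By the observation and well-founded recursion, exactly one fuzzy set $E^*$ satisfies the right side of \eqref{eq:split} for $\GE$.
Let $G$ be the element of $\GE(\F,C)$.
By Proposition~\ref{prop:basic}(ii) and Theorem~\ref{thm:adm}, we have $E^*\in\CE(\F,C)$, and so $G\subseteq E^*$.

Suppose $G\ne E^*$.
Choose a block $S$ on which they differ, such that they agree on all ancestors of $S$.
Then $G$ and $E^*$ induce the same components on $S$.
By Theorem~\ref{thm:adm}, $G|_S$ belongs to $\CE(\F_{S,G},D_\F(S,G)\cap C|_S)$, whose least element is $E^*|_S$.
Thus $E^*|_S\subseteq G|_S$, a contradiction.

For the second claim, let $\F$ consist of one unattacked argument $B_0$ of degree $1$, and let $E(B_0)=1$.
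Then $l=u=1$, and $E^+$ is the grounded extension of $\F^+$.
In $\mathcal{H}_2$ and $\mathcal{H}_\infty$ we have $N^2(\varnothing)=\varnothing$, so $E_{1,1}$ is not grounded.
Lemma~\ref{lem:copy} finishes the proof.
\end{proof}

\subsection{Preferred Semantics}

On well-founded partitions, preferred semantics behaves like grounded semantics.

\begin{thm}\label{thm:prwf}
The function $\PE$ splits along every well-founded partition of every FAF.
\end{thm}

\begin{proof}
$\Rightarrow$: Let $E\in\PE(\F,C)$ and let $S$ be a block.
By Theorem~\ref{thm:adm}, $E|_S$ belongs to $\AdE(\F_{S,E},D_\F(S,E)\cap C|_S)$.
Let $X\supseteq E|_S$ belong to the same set, and let $E'$ equal $X$ on $S$ and $E$ elsewhere.
Since $S$ is not its own ancestor, $E'$ and $E$ induce the same components on $S$.
By Lemma~\ref{lem:local}(ii), the inclusion
\begin{equation}\label{eq:eprime}
E'\subseteq C\cap N(E')\cap N^2(E')
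\end{equation}
holds on $S$.
As $N(E')\subseteq N(E)$ and $E\subseteq N(E)$, we get $E'\subseteq N(E)$ on all of $Args$.
Hence $N^2(E)\subseteq N(E')$.
Also $N^2(E)\subseteq N^2(E')$ and $E\subseteq C\cap N^2(E)$, so \eqref{eq:eprime} holds outside $S$ as well.
The maximality of $E$ gives $X=E|_S$.

$\Leftarrow$: Suppose $E$ satisfies all local conditions.
By Theorem~\ref{thm:adm}, $E\in\AdE(\F,C)$.
Suppose $E\subsetneq E'\in\AdE(\F,C)$.
Choose a block $S$ on which $E$ and $E'$ differ, such that they agree on all ancestors of $S$.
They induce the same components on $S$.
By Theorem~\ref{thm:adm}, $E'|_S$ then contradicts the maximality of $E|_S$.
\end{proof}

The function $\PE$ does not split along arbitrary partitions.
In $\mathcal{H}_2$ and $\mathcal{H}_\infty$, the set $\varnothing$ has defended component $0$ on every singleton.
It therefore satisfies every local condition, although it is not preferred.
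The next theorem says exactly when some other generic function succeeds.

\begin{thm}\label{thm:coh}
Preferred semantics is fully decomposable on $\K$ if and only if every FAF in $\K$ is coherent.
In that case it is represented by $\SE$, and for every partition $\Pa$ of every $\F\in\K$,
\begin{equation}\label{eq:pr}
E\in\PE(\F)\iff\forall S\in\Pa:\ E|_S\in\PE(\F_{S,E}).
\end{equation}
If $\K$ is the class of finitary FAFs or of all FAFs, these two conditions are also equivalent to SCC-recursiveness of preferred semantics on $\K$.
\end{thm}

\begin{proof}
Suppose every FAF in $\K$ is coherent.
By Proposition~\ref{prop:basic}(iii), $\SE$ represents preferred semantics, and by Theorem~\ref{thm:adm} it splits along every partition.
Since $\F_{S,E}\in\K$, Lemma~\ref{lem:local}(i) shows that $E|_S\in\PE(\F_{S,E})$ is equivalent to $E|_S=N(E)|_S$.
This proves \eqref{eq:pr}.

Conversely, let $\F\in\K$ have a preferred extension $E$ that is not stable.
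Choose $B_0$ with $l=E(B_0)<u=N(E)(B_0)$.
We claim that $E^+$ is preferred in $\F^+$.
Every fuzzy set $E'$ that agrees with $E$ on $Args$ satisfies
\[
N_{\F^+}^2(E')(B_1)=1-u,\qquad N_{\F^+}^2(E')(B_2)=l.
\]
Moreover, $N_{\F^+}(E^+)$ takes the values $1-l\ge1-u$ at $B_1$ and $u\ge l$ at $B_2$.
So $E^+$ is admissible.
An admissible $E'\supseteq E^+$ restricts to an admissible set of $\F$, and therefore agrees with $E$ on $Args$.
The displayed equalities then force $E'=E^+$, which proves the claim.

In $\mathcal{H}_2$ and $\mathcal{H}_\infty$, the set $E_{l,u}$ is properly contained in the stable extension $E_{u,u}$, so it is not preferred.
By Lemma~\ref{lem:copy}, preferred semantics is not fully decomposable on $\K$.
By the same lemma, it is not SCC-recursive on $\K$ if $\K$ contains the finitary FAFs.
\end{proof}

\subsection{Coherence for Continuous T-norms}

It remains to decide when frameworks are coherent.
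For $E\subseteq U$, let $[E,U]$ be the set of all $X$ with $E\subseteq X\subseteq U$.
The next lemma shows that a preferred extension determines a minimal invariant set of this form.

\begin{lem}\label{lem:min}
Let $E$ be preferred and $U=N(E)$.
Then $E\subseteq U$ and $N(U)=E$, and $N$ maps $[E,U]$ into itself.
If
\[
E\subseteq E'\subseteq U'\subseteq U,\qquad E'\subseteq N(U'),\qquad N(E')\subseteq U',
\]
then $E'=E$ and $U'=U$.
In particular, if $N$ has a fixed point in $[E,U]$, then $E$ is stable.
\end{lem}

\begin{proof}
The first claims hold because $E$ is complete and $N$ reverses inclusion.
Next, $E'\subseteq N(U')\subseteq N(E')$ and $E'\subseteq N(U')\subseteq N^2(E')$, so $E'$ is admissible.
Hence $E'=E$, and $U=N(E')\subseteq U'$.
For the last claim, take both $E'$ and $U'$ to be the fixed point.
\end{proof}

\begin{prop}\label{prop:finitary}
If $*$ is continuous, then every finitary FAF is coherent.
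\end{prop}

\begin{proof}
Let $E$ be preferred.
The set $[E,N(E)]$ is nonempty, convex and compact in $\mathbb{R}^{Args}$ with the product topology.
Each coordinate of $N$ is a continuous function of finitely many coordinates, so $N$ is continuous.
By Tychonoff's theorem \cite{tych}, a continuous self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point.
Now apply Lemma~\ref{lem:min}.
\end{proof}

With infinitely many attackers, $N$ need not be continuous in this topology.
For balanced t-norms we replace compactness by a metric argument.
It needs a scale for degrees that is symmetric under negation and is not stretched by attacks.

\begin{lem}\label{lem:scale}
Let $*$ be balanced and suppose that $1/2$ is not idempotent.
There is a continuous nondecreasing $\theta:[0,1]\to\mathbb{R}$, strictly increasing on $[\gamma,1-\gamma]$, such that $\theta(1-x)=-\theta(x)$ for all $x$ and
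\begin{equation}\label{eq:scale}
\theta(y*r)-\theta(x*r)\le\theta(y)-\theta(x)
\end{equation}
whenever $\alpha\le x\le y\le1-\alpha$ and $r\in[0,1]$.
\end{lem}

\begin{proof}
Put $t_1=\varphi(1-\gamma)$, $t_0=\varphi(1/2)$ and $t_2=\varphi(\gamma)$, so that $0\le t_1<t_0<t_2\le\infty$.
Define
\[
\theta(x)=t_0-\varphi(\min\{x,1-\gamma\})\quad(x\ge\tfrac12),\qquad\theta(x)=-\theta(1-x)\quad(x<\tfrac12).
\]
All the stated properties except \eqref{eq:scale} are immediate.

For $t\in[t_1,\infty]$, let $\Theta(t)=\theta\big(\varphi^{-1}(\min\{t,\varphi(\alpha)\})\big)$.
This function is continuous and nonincreasing, and
\[
\Theta(t)=\begin{cases}t_0-t&\text{if }t_1\le t\le t_0,\\ h(t)-t_0&\text{if }t_0\le t<t_2,\\ t_1-t_0&\text{if }t\ge t_2.\end{cases}
\]
We claim that $\Theta$ is convex on $[t_1,\infty)$.
Each piece is convex.
If $t_2$ is finite, the slopes are negative to its left and zero to its right.
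So it suffices to show that the right derivative of $h$ at $t_0$ is at least $-1$.
Let $t_0<t<t_2$, and let $\mu<0$ be the slope of the chord of $h$ over $[t_0,t]$.
Since $h$ is an involution fixing $t_0$, its chord over $[h(t),t_0]$ has slope $1/\mu$.
Convexity of $h$ gives $1/\mu\le\mu$, that is, $\mu\ge-1$.
This proves the claim. Consequently,
\begin{equation}\label{eq:incr}
\Theta(s+c)-\Theta(t+c)\le\Theta(s)-\Theta(t)\qquad(t_1\le s\le t,\ c\ge0),
\end{equation}
where infinite values of $s,t,c$ are allowed by continuity.

Now let $\alpha\le x\le y\le1-\alpha$.
If $r\le\alpha$, then $x*r=y*r=r$ by (T1), and \eqref{eq:scale} holds.
Let $r>\alpha$, and write $\hat z=\min\{z,\beta\}=z*\beta$.
As $\beta\ge1-\gamma$, we have $\theta(z)=\theta(\hat z)$ for all $z$.
Also $(x*r)*\beta=\hat x*\hat r$.
Hence, by (T2),
\[
\theta(x)=\Theta(\varphi(\hat x)),\qquad\theta(x*r)=\Theta\big(\varphi(\hat x)+\varphi(\hat r)\big),
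\]
and likewise for $y$.
Here $\alpha\le\hat x\le\hat y\le\min\{1-\alpha,\beta\}=1-\gamma$.
So \eqref{eq:incr} applies with $s=\varphi(\hat y)$, $t=\varphi(\hat x)$ and $c=\varphi(\hat r)$, and it yields \eqref{eq:scale}.
\end{proof}

Step 2 of the next proof adapts an argument from the fixed point theory of nonexpansive maps \cite{kirk,sine,soardi}.
Steps 1 and 3 handle the degrees that the scale does not control.

\begin{prop}\label{prop:suff}
If $*$ is balanced, then every FAF is coherent.
\end{prop}

\begin{proof}
Let $E$ be preferred and $U=N(E)$.
Call an argument $A$ \emph{undecided} if $E(A)<U(A)$.
We must show that there is no such argument.

\emph{Step 1.} Let $e\le1/2$ be idempotent. We show that $e\le E(A)<U(A)\le1-e$ for every undecided $A$.
Put
\[
E'=E\cup(U\cap e),\qquad U'=U\cap\big(E\cup(1-e)\big).
\]
Then $E\subseteq E'\subseteq U'\subseteq U$.
For every argument $B$ and every $r$, we have
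\begin{align*}
U'(B)*r&\le\max\{E(B)*r,\,1-e\},\\
E'(B)*r&\ge U(B)*e*r=\min\{U(B)*r,\,e\},
\end{align*}
where the second line uses (T1).
The first line gives $N(U')\supseteq N(E)\cap e=U\cap e$.
The second gives $N(E')\subseteq N(U)\cup(1-e)=E\cup(1-e)$.
Since $N(U')$ and $N(E')$ lie in $[E,U]$, we obtain $E'\subseteq N(U')$ and $N(E')\subseteq U'$.
By Lemma~\ref{lem:min}, $E'=E$ and $U'=U$, which proves the assertion.

If $1/2$ is idempotent, the choice $e=1/2$ finishes the proof.
Otherwise, take $e=\alpha$ and let $\theta$ be as in Lemma~\ref{lem:scale}.

\emph{Step 2.} We show that $\theta(E(A))=\theta(U(A))$ for all $A$.
For $X\subseteq Y$ in $[E,U]$, put
\[
\Delta(X,Y)=\sup_A\big(\theta(Y(A))-\theta(X(A))\big)<\infty.
\]
Since $\theta$ is continuous, nondecreasing and satisfies $\theta(1-x)=-\theta(x)$,
\[
\theta\big(N(X)(A)\big)=\min\Big\{\theta(\A(A)),\;-\sup_B\theta\big(X(B)*\R(B,A)\big)\Big\},
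\]
and likewise for $Y$.
By Step 1, for each $B$ either $X(B)=Y(B)$, or both numbers lie in $[\alpha,1-\alpha]$.
Thus \eqref{eq:scale} gives
\begin{equation}\label{eq:nonexp}
\Delta\big(N(Y),N(X)\big)\le\Delta(X,Y).
\end{equation}

Let $\delta=\Delta(E,U)$, and define new fuzzy sets $E',U'$ by
\begin{align*}
E'(A)&=\min\{x\in[E(A),U(A)]\mid\theta(U(A))-\theta(x)\le\delta/2\},\\
U'(A)&=\max\{x\in[E(A),U(A)]\mid\theta(x)-\theta(E(A))\le\delta/2\}.
\end{align*}
At some point of $[E(A),U(A)]$, the function $\theta$ takes the mean of its values at the two endpoints.
That point satisfies both conditions, so $E'\subseteq U'$.
By \eqref{eq:nonexp},
\begin{align*}
\Delta(E,N(E'))&=\Delta(N(U),N(E'))\le\Delta(E',U)\le\delta/2,\\
\Delta(N(U'),U)&=\Delta(N(U'),N(E))\le\Delta(E,U')\le\delta/2.
\end{align*}
These inequalities give $N(E')\subseteq U'$ and $E'\subseteq N(U')$.
By Lemma~\ref{lem:min}, $E'=E$.
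Hence $\delta\le\delta/2$, and $\delta=0$.

\emph{Step 3.} As $\theta$ is strictly increasing on $[\gamma,1-\gamma]$, every undecided $A$ is either \emph{low}, meaning $U(A)\le\gamma$, or \emph{high}, meaning $E(A)\ge1-\gamma$.
If $\gamma=\alpha$, Step 1 excludes both cases.
So let $\gamma=1-\beta$.
Let $X$ equal $U$ on the high arguments and $E$ on all others.
By Lemma~\ref{lem:min}, it suffices to show that $N(X)=X$.
Since $N(X)\in[E,U]$, this equality holds at the arguments that are not undecided.

Let $A$ be high.
The sets $X$ and $E$ differ only at high arguments $B$.
For such a $B$, put $r=\R(B,A)$.
From $E=N(U)$ we get $U(B)*r\le1-E(A)\le1-\beta<\beta$.
Since $U(B)\ge\beta$ and $\beta*\beta=\beta$, this forces $r<\beta$.
Then $U(B)*r=r=E(B)*r$ by (T1).
Hence $N(X)(A)=N(E)(A)=U(A)=X(A)$.

Let $A$ be low.
The sets $X$ and $U$ differ only at low arguments $B$.
For such a $B$, both $1-X(B)*\R(B,A)$ and $1-U(B)*\R(B,A)$ are at least $\beta$.
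On the other hand, $N(X)(A)$ and $N(U)(A)$ are at most $U(A)\le1-\beta<\beta$.
So these terms affect neither value, and $N(X)(A)=N(U)(A)=E(A)=X(A)$.
\end{proof}

For the converse, we turn a failure of convexity into a path of two attacks that amplifies small differences.
Infinitely many copies of this path simulate a discontinuous test, which we feed back negatively.
The last step is modelled on a self-referential construction in {\L}ukasiewicz logic \cite{restall}.

\begin{prop}\label{prop:nec}
If $*$ is continuous and not balanced, then there is a countable FAF without a stable extension.
It can be chosen so that only one argument has infinitely many attackers.
\end{prop}

\begin{proof}
The function $h$ is continuous and not convex, so it is not midpoint convex.
Choose $t$ and $c>0$ with $t-c,t+c\in J$ and $2h(t)>h(t-c)+h(t+c)$.
Put $d=h(t)-h(t+c)>0$. Then
\begin{equation}\label{eq:gap}
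h(t+c)+d=h(t),\qquad h(t)+d>h(t-c).
\end{equation}
Both $c$ and $d$ are smaller than $\varphi(\alpha)$, so we may put $r=\varphi^{-1}(c)$ and $s=\varphi^{-1}(d)$.
Define the continuous nondecreasing function
\[
k(x)=1-\big((1-x*r)*s\big)\qquad(x\in[0,1]).
\]

Let $x_0<x_1<x_2$ be the points of $(\gamma,1-\gamma)$ at which $\varphi$ equals $t+c$, $t$ and $t-c$.
By (T2), $x_1*r=x_0$ and $x_2*r=x_1$.
By (T2), \eqref{eq:gap} and $h(t-c)<\varphi(\alpha)$, we have $(1-x_0)*s=1-x_1$ and $(1-x_1)*s<1-x_2$.
Therefore $k(x_1)=x_1$ and $k(x_2)>x_2$.

Put $q=x_2$, and let $p$ be the largest fixed point of $k$ in $[x_1,q]$.
Then $p<q$, and $k(x)>x$ on $(p,q]$.
Let $K(x)=\sup_{n\ge0}k^n(x)$, where $k^n$ is the $n$-th iterate. We claim that
\begin{equation}\label{eq:step}
K(x)\le p\ \text{ if }x\le p,\qquad K(x)\ge q\ \text{ if }x>p.
\end{equation}
The first part follows from monotonicity.
If the second failed, the iterates of $x$ would stay in $(p,q]$ and increase to a fixed point there, which is impossible.

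Next we construct the feedback.
If $\alpha<a\le b<\beta$ and $z=\varphi^{-1}(\varphi(a)-\varphi(b))$, then by (T2) the map $x\mapsto x*z$ sends $b$ to $a$ and is strictly increasing near $b$.
Let $m=\min\{q,1-p\}$.
The numbers $p,q,m,1-m$ lie in $(\gamma,1-\gamma)$, with $m\le q$ and $p\le1-m$.
So there are $v,w$ such that
\begin{align*}
q*v&=m,&x*v&<m\quad\text{for all }x<q,\\
(1-m)*w&=p,&x*w&>p\quad\text{for all }x>1-m.
\end{align*}
The function $g(x)=(1-x*v)*w$ is then nonincreasing, with $g(q)=p$ and $g(p)>p$.

Take arguments $B,B',A_0,A_1,\dots$, all of degree $1$, with the attacks
\[
A_{2n}\xrightarrow{r}A_{2n+1}\xrightarrow{s}A_{2n+2},\quad A_{2n}\xrightarrow{v}B\quad(n\ge0),\qquad B\xrightarrow{w}B'\xrightarrow{1}A_0.
\]
Suppose that $E=N(E)$, and put $x=E(A_0)$.
By induction, $E(A_{2n})=k^n(x)$.
Continuity of $*$ gives $E(B)=1-K(x)*v$, and so
\[
x=1-E(B')=E(B)*w=g(K(x)).
\]
If $x\le p$, then \eqref{eq:step} gives $x\ge g(p)>p$.
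If $x>p$, it gives $x\le g(q)=p$.
Both cases are contradictory.
\end{proof}

\subsection{The Main Theorem}

We now collect the results of this section.

\begin{thm}\label{thm:main}
Let $*$ be a t-norm.
\begin{enumerate}
\item Admissible, complete and stable semantics are fully decomposable on all FAFs, with generic functions $\AdE$, $\CE$ and $\SE$.
\item Grounded and preferred semantics are SCC-recursive on finite FAFs, with generic functions $\GE$ and $\PE$.
\item Grounded semantics is neither fully decomposable on finite FAFs nor SCC-recursive on finitary FAFs.
\item If $*$ is continuous, then preferred semantics is fully decomposable on finitary FAFs, with generic function $\SE$, and \eqref{eq:pr} holds for all their partitions.
\item If $*$ is continuous, then the following are equivalent:
\begin{enumerate}[(a)]
\setlength{\itemsep}{0pt}
\item preferred semantics is SCC-recursive on all FAFs;
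\item preferred semantics is fully decomposable on all FAFs;
\item every FAF is coherent;
\item every countable FAF has a stable extension;
\item $*$ is balanced.
\end{enumerate}
\end{enumerate}
\end{thm}

\begin{proof}
Part 1 is Theorem~\ref{thm:adm}.
Parts 2 and 3 follow from Theorems~\ref{thm:gr} and~\ref{thm:prwf}, since the SCCs of a finite FAF form a well-founded partition.
Part 4 follows from Proposition~\ref{prop:finitary} and Theorem~\ref{thm:coh}.
In part 5, Theorem~\ref{thm:coh} shows that (a), (b) and (c) are equivalent.
Proposition~\ref{prop:basic}(i) gives (c)$\Rightarrow$(d), Proposition~\ref{prop:nec} gives (d)$\Rightarrow$(e), and Proposition~\ref{prop:suff} gives (e)$\Rightarrow$(c).
\end{proof}

Restricted to $*=\min$, finite FAFs and the partition into SCCs, parts 1 and 2 give the main theorem of \cite{ws}, with the same base functions.

\section{Illustrating Examples}\label{sec:ex}

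The first example decomposes a framework on which the recursion along SCCs makes no progress.

\begin{exmp}
Let $*$ be the product. Take arguments $A_1,A_2,A_3$ of degree $1$ with
\[
A_1\xrightarrow{1}A_2,\qquad A_2\xrightarrow{1}A_1,\qquad A_2\xrightarrow{1}A_3,\qquad A_3\xrightarrow{0.5}A_1.
\]
This FAF has one SCC.
We apply \eqref{eq:pr} to the blocks $\{A_1,A_2\}$ and $\{A_3\}$, writing $E=(a,b,c)$.
The first restricted framework is a mutual attack between arguments of degrees $1-c/2$ and $1$.
Its preferred extensions are given by $b=1-a$ and $a\le1-c/2$.
The second is a single argument of degree $1-b$, so $c=1-b$.
Hence the preferred extensions are exactly the sets $(a,1-a,a)$ with $0\le a\le2/3$.
\end{exmp}

\begin{exmp}\label{ex:families}
The G\"odel t-norm $\min$ is balanced, because $1/2$ is idempotent.
Suppose next that $[\alpha,\beta]=[0,1]$ and that $\varphi$ has a continuous negative derivative on $(0,1)$.
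Then $h'(\varphi(x))=-\rho(x)$, where $\rho(x)=\varphi'(1-x)/\varphi'(x)$.
So $*$ is balanced exactly when $\rho$ is nondecreasing.
For three standard families \cite{kmp}, with $y=x/(1-x)$, this gives the following table.
\begin{center}
\begin{tabular}{llll}
\hline
Family & $\varphi(x)$ & $\rho(x)$ & Balanced\\
\hline
Schweizer--Sklar, $\lambda\in\mathbb{R}$ & $(1-x^\lambda)/\lambda$ & $y^{1-\lambda}$ & iff $\lambda\le1$\\
Yager, $0<\lambda<\infty$ & $(1-x)^\lambda$ & $y^{\lambda-1}$ & iff $\lambda\ge1$\\
Dombi, $0<\lambda<\infty$ & $((1-x)/x)^\lambda$ & $y^{2\lambda}$ & always\\
\hline
\end{tabular}
\end{center}
In the first row, $\lambda=0$ stands for the product, with $\varphi(x)=-\ln x$.
In the first two rows, the threshold $\lambda=1$ is the {\L}ukasiewicz t-norm.
\end{exmp}

\begin{exmp}
Let $x*y=\sqrt{\max\{0,x^2+y^2-1\}}$, the Schweizer--Sklar t-norm with $\lambda=2$.
Here the obstruction takes a simple form.
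Take arguments $A_0,A_1,\dots$ of degree $1$ with
\[
A_n\xrightarrow{0.8}A_{n+1}\quad(n\ge0),\qquad A_{2n}\xrightarrow{0.5}A_0\quad(n\ge1).
\]
A stable extension $E$ would satisfy $E(A_{n+1})=f(E(A_n))$, where $f(x)=1-x*0.8$.
The function $f$ equals $1$ on $[0,0.6]$, has slope at most $-1.25$ on $(0.6,1]$, and fixes $0.68$.

If $E(A_0)\le0.68$, then $E(A_{2n})\le0.68$ for all $n$.
Since $0.68*0.5=0$, this gives $E(A_0)=1$.
If $E(A_0)>0.68$, then the degrees $E(A_n)$ alternate around $0.68$ at geometrically growing distance, until one with odd index falls below $0.6$.
The next degree is $1$, which gives $E(A_0)=0.5$.
So no stable extension exists, and preferred semantics is not SCC-recursive on all FAFs.
It is nevertheless fully decomposable on the finitary ones.
\end{exmp}

\begin{exmp}
Continuity cannot be omitted from part 4 of Theorem~\ref{thm:main}.
Let $*$ be the nilpotent minimum: $x*y=\min\{x,y\}$ if $x+y>1$, and $x*y=0$ otherwise.
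Take one argument $A$ of degree $1$ with $A\xrightarrow{0.25}A$.
Then $N(x)=1$ for $x\le0.75$ and $N(x)=0.75$ for $x>0.75$, so there is no stable extension.
By Theorem~\ref{thm:coh}, preferred semantics is not fully decomposable on finite FAFs, although it is SCC-recursive on them.
\end{exmp}

\section{Discussion and Conclusion}\label{sec:disc}

SCC-recursiveness is due to Baroni, Giacomin and Guida \cite{scc}.
The work closest to ours is that of Wang and Shen \cite{ws}, from which we took the fuzzy schema, its two components and the relativized semantics.
Three further lines of research bear on our results.

Firstly, decomposition has been studied beyond the SCCs of finite AFs.
In \cite{io}, Baroni et al.\ treated arbitrary partitions of Dung's frameworks, and Theorem~\ref{thm:adm} is a fuzzy counterpart of their positive results.
In \cite{bs}, Baumann and Spanring exhibited the problem of ill-founded recursion.
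In \cite{asm}, Andrews and San Mauro responded with transfinite and non-recursive variants of the cf2 and stage2 semantics.
Our question is different: we keep the semantics fixed and ask for which t-norms it satisfies the recursive equation.

Secondly, operators can be split along a well-founded order in considerable generality.
In \cite{vgd}, Vennekens, Gilis and Denecker developed this within approximation fixpoint theory, and in \cite{khs}, Kettmann, Heyninck and Strass extended stratification to fuzzy logic programs.
Our results on well-founded partitions are in the same spirit.
The partitions in parts 4 and 5 of Theorem~\ref{thm:main} need not admit such an order.

Thirdly, several forms of the existence of stable solutions are known.
For the minimum, the coincidence of preferred and stable extensions is due to Wu et al.\ \cite{wu}.
Topological fixed point theorems were used by Gabbay for equational argumentation \cite{gabbay}, and in \cite{madrid,cornejo} for fuzzy logic programs.
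Proposition~\ref{prop:finitary} applies that idea to the interval $[E,N(E)]$.
For $1$-Lipschitz t-norms, Proposition~\ref{prop:suff} could also be derived from Lemma~\ref{lem:min} and the theorems of Sine \cite{sine} and Soardi \cite{soardi} on nonexpansive maps in the supremum norm.
The balanced t-norms form a strictly larger class, which includes the non-Lipschitz Dombi t-norms with $\lambda<1$.
To our knowledge, the criterion, its necessity and its link with SCC-recursiveness are new.

In summary, the four fuzzy semantics considered in \cite{ws} are SCC-recursive on finite frameworks for every t-norm.
They behave differently on arbitrary partitions and on infinite frameworks.
For continuous t-norms, Theorem~\ref{thm:main} decides both decomposition properties for each of them on finite, finitary and unrestricted frameworks.

Two questions remain open.
For discontinuous t-norms, Theorem~\ref{thm:coh} reduces the problem to coherence, but we have no explicit criterion like Definition~\ref{def:balanced}.
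Also, our results are structural and give no running times.
It would be useful to know how efficiently the local solutions in \eqref{eq:pr} can be combined when few attacks cross between the blocks.

\end{document}
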